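# Regret Analysis for Gaussian Process Upper Confidence Bound with a Constant Confidence Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process upper confidence bound (GP-UCB) is often run with a constant confidence parameter $\beta$, although its guarantees on continuous domains need a growing one. This paper determines when a constant is enough for a Matérn prior on $[0,1]^d$: the probability of sub-linear regret tends to one as $\beta\to\infty$ if and only if the smoothness satisfies $\nu\ge2$. For $\nu>2$ and for the squared exponential kernel, a constant $\beta=O(\log(1/\delta))$ gives regret $O(\sqrt T)$ with probability $1-\delta$. The leading term has no logarithmic factor in $T$ and depends on the kernel only through $\beta$. A version valid for all $T$ simultaneously costs only iterated logarithms, and both versions cover randomized GP-UCB with a constant shift. For $\nu<2$, every bounded sequence of confidence parameters, even a data-dependent one, incurs linear regret almost surely whenever the maximizer is interior.

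## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function from noisy evaluations, usually through a Gaussian process (GP) model. GP-UCB (Srinivas et al., 2010) queries the maximizer of the posterior mean plus $\beta_t^{1/2}$ posterior standard deviations. Its analysis prescribes $\beta_t\propto\log t$, whereas users often fix a constant.

Takeno, Inatsu and Karasuyama (2024) narrowed this gap with improved randomized GP-UCB (IRGP-UCB). On a finite domain, it draws the parameter from a fixed distribution and has sub-linear expected regret. They also gave a two-point instance on which every constant parameter has linear expected regret. They asked whether the increase can be avoided in high-probability bounds, and whether it can be avoided on continuous domains.

The obstacle is the law of the iterated logarithm: intervals with a constant multiplier eventually fail to cover the objective. We show that the smoothness of the prior decides whether such failures are harmful.

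- **Smooth kernels (Theorem 4.2).** For the squared exponential (SE) kernel and Matérn kernels with $\nu>2$, the algorithm corrects its own errors near the maximizer. Both questions then have a positive answer, with regret of order $\sqrt T$ and with or without randomization.
- **The critical kernel (Theorem 4.3).** At $\nu=2$, a large constant still gives sub-linear regret with high probability.
- **Rough kernels (Theorem 4.4).** For $\nu<2$, no bounded parameter converges to an interior maximizer, except on a null event.

In particular, the widely used Matérn-5/2 and Matérn-3/2 kernels lie on opposite sides of the threshold.

Section 2 gives the background and Section 3 the algorithm. Section 4 states the results, whose longer proofs are in the appendices. Section 5 concludes.

### 1.1 Related Work

We work in the Bayesian setting, where the objective is drawn from the known GP. For $d=1$, Scarlett (2018) proved an $\Omega(\sqrt T)$ lower bound on expected regret and an $O(\sqrt{T\log T})$ bound for an elimination method. For GP-UCB with $\beta_t\propto\log t$, Iwazaki (2025) obtained the high-probability bound $O(\sqrt T\log T)$ for the SE kernel. Takeno and Iwazaki (2026) extended his $\tilde O(\sqrt T)$ Matérn bound to all $\nu>2$. We borrow from these works the idea of measuring information gain only near the maximizer.

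The closest work on the size of the parameter is Zheng (2026). It draws the parameter from the posterior and obtains expected regret $O(\sqrt T\log\log T)$ for the SE kernel and $O(\sqrt{T\log T}\log\log T)$ for $\nu>2$. It also shows that a confidence band valid for every design needs $\beta_t\gtrsim\log t$ for every Matérn kernel. Our analysis uses no such band. Mandl and Kekkonen (2026) use a constant parameter for time-varying objectives, with bounds linear in $T$.

For finitely many arms, Abbasi-Yadkori et al. (2011) use multipliers that grow with the number of pulls rather than with time. Banihashem et al. (2023) quantify the failure probability of fixed optimism with two arms. Abeille et al. (2025) use curvature in place of optimism for randomized linear bandits, which is close in spirit to Lemma 4.2. Hiding a bump is a standard lower-bound device (Scarlett et al., 2017). Roughness alone does not force linear regret, since $\tilde O(\sqrt T)$ is attainable for Brownian motion (Wang et al., 2022).

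## 2 Background

### 2.1 Bayesian Optimization

Let $f\sim\mathcal{GP}(0,k)$ on $\mathcal X$, with $k(x,x)\le1$. In round $t$ the algorithm queries $x_t$ and observes $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

Let $\mathcal F_t$ be generated by the first $t$ observations and all internal randomness of the algorithm, which is independent of $f$ and the noise. The posterior mean and standard deviation are $\mu_t$ and $\sigma_t$, and $w_t=\sigma_{t-1}(x_t)$.

Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. For a linear functional $Y$ of $f$, the posterior standard deviation $\mathrm{sd}_t(Y)$ is a seminorm in $Y$ and is non-increasing in $t$. If $Y$ has a random parameter, then $\mathbb E_tY$ and $\mathrm{sd}_t(Y)$ are computed for a fixed parameter, and the random value is substituted afterwards.

### 2.2 Regularity Assumptions

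Except in Section 4.1, $\mathcal X=[0,1]^d$ and $k$ is an isotropic SE or Matérn-$\nu$ kernel with $k(x,x)=1$. We regard $f$ as defined on $\mathbb R^d$. The Matérn spectral density is of order $(1+|\omega|)^{-2\nu-d}$.

By the theorems of Kolmogorov and Fernique, the Hölder norms of $f$ on $\mathcal X$ of order below $\nu$ (of any order for SE) have all moments. The maximizer $x^*$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

The letter $K$ denotes absolute constants, while $C$ and $c$ may depend on $d$, $k$ and $\sigma$. Their values can change between occurrences.

### 2.3 Regret

Let $f^*=f(x^*)$, $\Delta(x)=f^*-f(x)$, $r_t=\Delta(x_t)$ and $R_T=\sum_{t\le T}r_t$. Let $\gamma_T$ be the maximum mutual information between $f$ and $T$ observations, and let $C_1=2/\log(1+\sigma^{-2})$.

We use two deterministic facts. First, let $\mathcal T$ be a finite set of rounds after $t_0$, and let $\Sigma$ be the posterior covariance matrix of their query points at time $t_0$. Then
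$$\sum_{t\in\mathcal T}\log(1+\sigma^{-2}w_t^2)\le\log\det(I+\sigma^{-2}\Sigma).\tag{1}$$
In particular, $\sum_{t\le T}w_t^2\le C_1\gamma_T$ (Srinivas et al., 2010, Lemmas 5.3–5.4).

Second, if a set $P$ has received $n$ queries by time $t$, averaging them gives
$$\sigma_t(x)\le\sigma/\sqrt n+\sup_{x'\in P}\mathrm{sd}_0\bigl(f(x)-f(x')\bigr),\qquad x\in P.\tag{2}$$
Hence $w_t\to0$. For SE or $\nu>2$, at most $Cs^{-d-2}$ rounds have $w_t>s$.

## 3 Algorithm

Fix $\beta>0$. In every round the algorithm selects
$$x_t\in\arg\max_{x\in\mathcal X}\ \mu_{t-1}(x)+\zeta_t^{1/2}\sigma_{t-1}(x),\qquad\zeta_t=\beta+Z_t.$$
*Constant GP-UCB* has $Z_t=0$. *Constant-shift IRGP-UCB* has independent exponential $Z_t$ with rate $1/2$. We write $z=\beta^{1/2}$ and $z_t=\zeta_t^{1/2}$.

## 4 Regret Analysis

### 4.1 High-Probability Regret Bound for Finite Domains

The finite case introduces two tools. The first replaces a union bound over rounds by one over levels.

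**Lemma 4.1.** *For a fixed linear functional $Y$, any $a\in\mathbb R$ and any $b\ge0$,*
$$\Pr\bigl(\exists t:\ \mathbb E_tY+b\,\mathrm{sd}_t(Y)\le a<Y\bigr)\le e^{-b^2/2}.$$

*Proof.* Stop when the first inequality first holds, and apply the Gaussian tail bound to the posterior at that time. ∎

The second tool concerns differences. For $Y=f(x)-f(x_t)$ we have $\mathrm{sd}_{t-1}(Y)\le\sigma_{t-1}(x)+w_t$, so the selection rule gives
$$\mathbb E_{t-1}Y+z_t\,\mathrm{sd}_{t-1}(Y)\le2z_tw_t.\tag{3}$$

**Theorem 4.1.** *Let $\mathcal X$ be finite and $|\mathcal X|^2(5+2\beta)e^{-\beta/2}\le\delta$. For either algorithm, with probability at least $1-\delta$, we have $R_T\le4(C_1\gamma_T\sum_{t\le T}\zeta_t)^{1/2}$ for all $T$.*

*Proof.* Let $Y=f(x)-f(x')$ have prior standard deviation $v>0$. Suppose that $Y>0$ and that $\mathbb E_tY+z\,\mathrm{sd}_t(Y)<Y/2$ for some $t$. Then the event of Lemma 4.1 occurs at the level $a=2^iv$ with $a<Y\le2a$. This has probability at most
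$$\sum_{i\in\mathbb Z}\min\{e^{-\beta/2},2^{-|i|}\}\le(5+2\beta)e^{-\beta/2}.$$
If it occurs for no pair, (3) gives $r_t\le4z_tw_t$ for all $t$. Now apply the Cauchy–Schwarz inequality. ∎

### 4.2 High-Probability Regret Bounds for Smooth Kernels

**Theorem 4.2.** *Let $k$ be SE or Matérn with $\nu>2$. Let $\delta\in(0,1)$ and $\beta\ge C\log(2/\delta)$, and set $\Lambda_T=1+\beta^{-1}\log\log(3T)$. For either algorithm, with probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$R_T\le\min\Bigl\{K\Lambda_T\sqrt{C_1\beta T\gamma_T},\ \ K\Lambda_T^2\,\sigma d\sqrt{\beta T}+e^{C\beta}\Bigr\}.$$
*For each single $T$, the bound holds with probability at least $1-\delta$ with $\Lambda_T$ replaced by $1$.*

With $\beta=C\log(2/\delta)$, the bound for a single $T$ is $O(\sqrt{T\log(2/\delta)})+(2/\delta)^C$. The algorithm does not use $T$.

The main step is the next lemma. Let $\xi_t$ be the Mahalanobis norm of the posterior error of $(\nabla f(x_t),\nabla^2f(x_t))$ given $\mathcal F_{t-1}$, and let $\eta_t=(\zeta_t+\xi_t^2)/\beta$.

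**Lemma 4.2.** *For these kernels and $\beta\ge C$, there is an event $E$ with $\Pr(E^c)\le Ce^{-c\beta}$ on which $r_t\le Kz\eta_tw_t$ for all $t$.*

The idea is that an upper bound with a small fixed error suffices to bring $x_t$ near $x^*$. There, $x_t$ beats both $x_t+v$ and $x_t-v$, which is possible only if the slope along $v$ is accurately known and nearly zero. Concavity turns a small slope into small regret. Appendix A proves the lemma and the theorem.

### 4.3 Sub-linear Regret at the Critical Smoothness

Let $\ell_t=\max_{\mathcal X}\mu_t$. An arbitrary algorithm has *bounded optimism* if, for some constant $z$,
$$\mu_{t-1}(x_t)+z\,\sigma_{t-1}(x_t)\ge\ell_{t-1}\qquad\text{for all }t.\tag{4}$$
This includes GP-UCB with any parameters in $[0,z^2]$, whether deterministic, random or data-dependent.

**Lemma 4.3.** *Under (4), almost surely $\mu_t\to\mu_\infty$ uniformly, and both $\mu_\infty(x_t)$ and $f(x_t)$ converge to $\ell_\infty=\max_{\mathcal X}\mu_\infty$. Hence $R_T/T\to D:=f^*-\ell_\infty\ge0$.*

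**Theorem 4.3.** *For the Matérn kernel with $\nu=2$, constant GP-UCB satisfies $\Pr(D=0)\to1$ as $\beta\to\infty$.*

The proofs are in Appendix B. The main point is that $x^*$ remains an isolated stationary point, although $f$ is no longer twice continuously differentiable.

### 4.4 Linear Regret for Rough Kernels

**Theorem 4.4.** *Let $k$ be Matérn with $0<\nu<2$. For every algorithm with bounded optimism,*
$$\Pr\bigl(x^*\in(0,1)^d\ \text{ and }\ \lim_{T\to\infty}R_T/T=0\bigr)=0.$$

Near $x^*$, the path varies by about $h^\nu$ over distance $h$. A bump of this height and width has bounded RKHS norm. To exclude such bumps, a successful algorithm must query nearby cubes of side $h$ far more than $h^{-2\nu}$ times. Appendix C shows that bounded optimism cannot do this at all scales.

The Matérn prior has full support in $C(\mathcal X)$, so $x^*$ is interior with positive probability. Theorems 4.2–4.4 therefore give the threshold.

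**Corollary 4.1.** *For a Matérn-$\nu$ prior on $[0,1]^d$, the following statement holds if and only if $\nu\ge2$: for every $\delta>0$, there is a constant $\beta$ with which GP-UCB has $R_T=o(T)$ with probability at least $1-\delta$.*

## 5 Conclusion

For high-probability guarantees, a constant confidence parameter suffices exactly when $\nu\ge2$, and it gives regret of order $\sqrt T$ when $\nu>2$.

Our upper bounds concern a fixed confidence level and do not bound expected regret. Their constants are not optimized. Theorem 4.3 gives no rate. Theorem 4.4 does not treat boundary maximizers or quantify $D$, which can be very small for large $\beta$. Determining the size of $D$ is a natural next problem.

## Appendix A: Proofs for Smooth Kernels

### A.1 The Event $E$

Fix $\alpha\in(0,1)$ with $f\in C^{2,\alpha}$. Let $\|f\|$ be the maximum of the sup norms of $f,\nabla f,\nabla^2f$ and the $\alpha$-Hölder constant of $\nabla^2f$ on $\mathcal X$. For a small constant $c_0>0$, define $L$, $\lambda$ and $\rho$ by
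$$L=e^{c_0\beta},\qquad\lambda=L^{-d-1},\qquad100\,zL\rho^\alpha=\lambda.$$
We take $\beta$ large, so that $z\ge1$ and $L^2\ge\mathbb E\|f\|^2$. Let $E$ be the intersection of the following events.

- **(E1)** $\|f\|\le L$, and $\mathbb E_t\|f\|\le L$ for all $t$.
- **(E2)** $\Delta(x)\ge\lambda|x-x^*|^2$ on $\mathcal X$.
- **(E3)** Each coordinate $i$ is either *free*, meaning $x_i^*\in[\lambda,1-\lambda]$, or *active*, meaning $x_i^*\in\{0,1\}$ and $|\partial_if(x^*)|\ge\lambda$.
- **(E4)** For all $t$ and all differences $Y$ with points in $\mathcal X$,
$$Y-\mathbb E_tY\le\tfrac z2\,\mathrm{sd}_t(Y)+\tfrac{\lambda\rho}2|v|^j.$$
Here $Y=f(x+v)-f(x)$ with $j=1$, or $Y=f(x+v)+f(x-v)-2f(x)$ with $j=2$.

**Lemma A.1.** $\Pr(E^c)\le C/L$.

*Proof.* **(E1).** Apply the Markov and Doob inequalities.

**(E2).** We quantify the classical argument for almost everywhere second differentiability of convex functions. Take affinely independent points $u_0,\dots,u_d\notin\mathcal X$. Let $\phi=(\phi_0,\dots,\phi_d)$ be an RKHS-orthonormal basis of the span of the $k(\cdot,u_i)$, so that $|\phi|\le1$. The radial profile of $k$ has nonzero derivative away from zero, and $x$ is an affine function of the numbers $|x-u_i|^2$. Hence $|\phi(x)-\phi(x')|\ge c|x-x'|$ on $\mathcal X$.

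Write $f=f_0+\langle g,\phi\rangle$, with $g$ standard normal and independent of $f_0$, and condition on $f_0$. The function $F(g)=\max_{\mathcal X}(f_0+\langle g,\phi\rangle)$ is convex and 1-Lipschitz. Its distributional Laplacian $\mathcal L$ is thus a positive measure with mass at most $C$ on every unit ball. Put
$$M(g)=\sup_{r\le2}r^{-d-1}\mathcal L(B(g,r)).$$
The weak-type maximal inequality, summed over unit cubes with Gaussian weights, gives $\Pr(M(g)>u)\le C/u$.

Almost surely $F$ is differentiable at $g$, with gradient $\phi(x^*)$. The function $b\mapsto F(g+b)-F(g)-\langle b,\phi(x^*)\rangle$ is convex and nonnegative. By Green's formula, its mean on the sphere of radius $r\le2$ is at most $CM(g)r^2$. The sub-mean-value inequality then bounds it by $CM(g)|b|^2$ for $|b|\le1$.

So for $u\ge1$, except with probability $C/u$,
$$\langle b,\phi(x)-\phi(x^*)\rangle-u|b|^2\le\Delta(x)\qquad(x\in\mathcal X,\ |b|\le1).$$
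Choose $b=(\phi(x)-\phi(x^*))/(2u)$ and $u=c/\lambda$.

**(E3).** Suppose it fails at $i$. Then $x_i^*$ is within $\lambda$ of $\{0,1\}$ and $|\partial_if(x^*)|<\lambda$. Let $J$ be the set of other coordinates of $x^*$ that lie in $(0,1)$. On (E1), some point of a $\lambda$-grid on a $|J|$-dimensional face has $|J|+1$ partial derivatives of size at most $CL\lambda$. The gradient has a bounded density, so this has probability at most
$$C\sum_{j<d}\lambda^{-j}(L\lambda)^{j+1}\le C/L.$$

**(E4).** With $e=v/|v|$, the functional $Y/|v|^j$ equals
$$\int_0^1\partial_ef(x+\theta v)\,d\theta\qquad\text{or}\qquad\int_{-1}^1(1-|\theta|)\,\partial_e^2f(x+\theta v)\,d\theta.$$
On (E1) its value is bounded by $L$. Its value, posterior mean and posterior standard deviation are $\alpha$-Hölder in $(x,v,e)$ with constant $CL$.

A violation of (E4) therefore gives a violation with slack $\lambda\rho/4$ on a fixed net of size $(CzL/(\lambda\rho))^{3d/\alpha}$. The event of Lemma 4.1 then occurs with $b=z/2$, at a level $a\in(\lambda\rho/4)\mathbb Z$ with $|a|\le L+1$. The total probability is at most $(CzL/(\lambda\rho))^{3d/\alpha+1}e^{-\beta/8}$. This is at most $C/L$ if $c_0$ is small. ∎

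### A.2 Proof of Lemma 4.2

Work on $E$ and fix $t$. Abbreviate $w=w_t$ and $\mathrm{sd}=\mathrm{sd}_{t-1}$. By (3) and (E4), every $Y=f(x)-f(x_t)$ satisfies
$$Y+\tfrac{z_t}2\,\mathrm{sd}(Y)\le2z_tw+\tfrac{\lambda\rho}2|x-x_t|.\tag{5}$$

Let $\mathcal B=\mathcal X\cap B(x^*,\rho)$. If $x_t\notin\mathcal B$, take $x=x^*$. The last term of (5) is at most $r_t/2$ by (E2), so $r_t\le4z_tw$. Assume from now on that $x_t\in\mathcal B$.

**Local geometry.** Let $\Pi$ replace the active coordinates of a point by those of $x^*$. Call $v$ *tangential* if its active coordinates vanish. For such $v$, (E2) gives
$$q(v):=-v^\top\nabla^2f(x^*)v\ge2\lambda|v|^2.$$
By the choice of $\rho$, we have $q(v)/2\le-v^\top\nabla^2f\,v\le2q(v)$ within distance $3\rho$ of $x^*$. Together with (E3), this gives
$$f(\Pi x)-f(x)\ge\tfrac\lambda2|x-\Pi x|,\qquad\Delta(\Pi x)\ge\tfrac14q(\Pi x-x^*)\qquad(x\in\mathcal B).\tag{6}$$

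**The slope is accurately known.** Let $v$ be tangential with $|v|\le2\rho$. Then $x_t\pm v\in\mathcal X$. Put $Y_\pm=f(x_t\pm v)-f(x_t)$. Add (3) for $Y_+$ and $Y_-$, and apply (E4) to $Y_++Y_-$, which is at least $-2q(v)$. We obtain
$$\tfrac{z_t}2\bigl(\mathrm{sd}(Y_+)+\mathrm{sd}(Y_-)\bigr)\le4z_tw+3q(v),$$
and therefore
$$\mathrm{sd}(Y_+)\le8w+6q(v)/z.\tag{7}$$

**Regret.** Applying (5) at $\Pi x_t$ and using (6) gives
$$f(\Pi x_t)-f(x_t)\le4z_tw,\qquad|x_t-\Pi x_t|\le8z_tw/\lambda.$$
It remains to bound $r'=\Delta(\Pi x_t)$. Set
$$\bar\xi=z\sqrt{\eta_t}\ge\max\{z_t,\xi_t\},\qquad\theta=\frac z{56\bar\xi},\qquad v=\theta(x^*-\Pi x_t).$$
Then $q(v)\le4\theta^2r'$. Concavity along the face gives
$$Y_+\ge\theta r'-L|v|\,|x_t-\Pi x_t|\ge\theta r'-z_tw.$$

Split $Y_+$ into its quadratic Taylor polynomial at $x_t$ and a remainder. For all $v$ simultaneously, the posterior error of the polynomial is at most $\xi_t$ times its posterior standard deviation. The value, posterior mean and posterior standard deviation of the remainder are bounded by $L|v|^{2+\alpha}\le q(v)/(3z)$. By (3) and (7),
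$$Y_+\le2z_tw+\bar\xi\bigl(8w+7q(v)/z\bigr).$$
Comparing the two bounds gives $\theta r'\le11\bar\xi w+\theta r'/2$. Hence $r'\le1232\,z\eta_tw$. Since $z_t\le z\eta_t$, the lemma follows. ∎

### A.3 Proof of Theorem 4.2

**Lemma A.2.** *On $E$, if $x_t,x\in\mathcal B$ and $\Gamma=r_t+\Delta(x)$, then $\sigma_{t-1}(x)\le K(w_t+\Gamma/z)$.*

*Proof.* Put $v=\Pi x-\Pi x_t$ and $u=x-x_t-v$. By (6), $q(v)\le8\Gamma$ and $|u|\le2\Gamma/\lambda$. Write
$$f(x)=f(x_t)+Y_++Y'+Y'',\qquad Y'=f(x_t+u)-f(x_t).$$
The term $Y''$ is a mixed second difference. Its absolute value and standard deviation are at most $L|u||v|\le\Gamma/z$. Also $-Y'=f(x_t+v)-f(x)+Y''\le2\Gamma$, so (5) gives $\mathrm{sd}(Y')\le4w_t+6\Gamma/z$. Finally, (7) bounds $\mathrm{sd}(Y_+)$. ∎

For powers of two $M\ge1$ and $s\le1$, let $\mathcal T(M,s)$ be the set of all rounds with $\eta_t\in(M/2,M]$ and $w_t\in(s/2,s]$.

**Lemma A.3.** *On $E$, if $s\le(e^\beta M)^{-C}$, then $|\mathcal T(M,s)|\le KM\sigma^2d^2/s^2$.*

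*Proof.* By Lemma 4.2 and (E2), these rounds satisfy $r_t\le KzMs$ and $|x_t-x^*|^2\le KzMs/\lambda\le\rho^2$. Let $t_1$ be the first of them. Lemma A.2 gives $\sigma_{t_1-1}(x_t)\le KMs$ for all of them.

Consider the first $N$ of these rounds, and expand $f$ to second order at $x_{t_1}$. Each remainder has standard deviation at most $L(KzMs/\lambda)^{1+\alpha/2}\le s/8$. The covariance matrix at time $t_1-1$ therefore satisfies $\Sigma\preceq2\Sigma_1+2\Sigma_2$, where
$$\operatorname{rank}\Sigma_1\le p:=\tfrac{(d+1)(d+2)}2,\qquad\operatorname{tr}\Sigma_1\le KNM^2s^2,\qquad\operatorname{tr}\Sigma_2\le Ns^2/64.$$
Put $y=Ns^2/(p\sigma^2)$. Since $s\le\sigma$, inequality (1) yields
$$y/8\le\log(1+KM^2y)+y/32.$$
Hence $y\le KM$. ∎

Let $T_M$ count the rounds $t\le T$ with $\eta_t\in(M/2,M]$. By Lemma 4.2, the classes covered by Lemma A.3 contribute regret at most
$$Kz\sum_MM\sum_ss\min\Bigl\{T_M,\frac{M\sigma^2d^2}{s^2}\Bigr\}\le Kz\sigma d\sum_MM^{3/2}\sqrt{T_M}\le K\sigma d\Bigl(\beta\sum_{t\le T}\eta_t^4\Bigr)^{1/2}.$$
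By (2) and $r_t\le2L$, the other rounds contribute at most $(e^\beta\max_{t\le T}\eta_t)^C$. Separately, Lemma 4.2 and the Cauchy–Schwarz inequality give
$$R_T\le K\Bigl(C_1\beta\gamma_T\sum_{t\le T}\eta_t^2\Bigr)^{1/2}.$$

It remains to control $\eta_t$. The variable $Z_t+\xi_t^2$ is stochastically dominated by $\chi^2_{p+2}$. For $\beta\ge p+2$ and integer $m\ge1$, this gives $\|\eta_t\|_{L^m}\le2+2m/\beta$. By the Minkowski and Markov inequalities,
$$\Pr\Bigl(\frac1T\sum_{t\le T}\eta_t^4>e\,(2+8m/\beta)^4\Bigr)\le e^{-m}.$$
For a single $T$, take $m=\lceil\beta\rceil$. For all $T$, take $m=\lceil\beta+2\log(j+1)\rceil$ at $T=2^j$ and use a union bound. The same events control the average of $\eta_t^2$, by Jensen's inequality.

Similarly, $\eta_t\le K\log(3t)$ for all $t$, except with probability $Ke^{-\beta}$. Finally, $(Ke^\beta\log 3T)^C\le\sigma\sqrt T+e^{C'\beta}$ for a larger constant $C'$. The total failure probability is at most $Ce^{-c\beta}\le\delta$. ∎

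## Appendix B: Proofs for the Critical Smoothness

### B.1 Proof of Lemma 4.3

The martingale $\mu_t=\mathbb E_tf$ converges almost surely in $C(\mathcal X)$. Since $w_t\to0$, (4) gives $\mu_\infty(x_t)\to\ell_\infty$.

Let $\iota_t=y_t-\mu_{t-1}(x_t)$. Given $\mathcal F_{t-1}$, it is centered Gaussian with variance at most $1+\sigma^2$, and
$$f(x_t)-\mu_{t-1}(x_t)=\iota_t-\epsilon_t.\tag{8}$$
Consider any rational ball that is visited infinitely often. By the martingale strong law, the averages of $\iota_t$ and of $\epsilon_t$ over its visits tend to zero. The continuous function $f-\mu_\infty$ must therefore vanish at every accumulation point of $(x_t)$. ∎

### B.2 Proof of Theorem 4.3

Call $x\in\mathcal X$ *stationary* if $\partial_if(x)=0$ whenever $0<x_i<1$.

**Lemma B.1.** *For $\nu=2$, almost surely $x^*$ is isolated among the stationary points.*

Given this lemma, the infimum $\Delta_0$ of $\Delta$ over the other stationary points is positive almost surely.

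Let $\bar x$ be the lexicographically first accumulation point of $(x_t)$. Given $\mathcal F_\infty$, the function $f$ is Gaussian with mean $\mu_\infty\in C^1$ and standard deviation $\sigma_\infty=\lim\sigma_t$. Passing to the limit in the selection rule gives
$$\mu_\infty+z\sigma_\infty\le\ell_\infty=\mu_\infty(\bar x).$$
If $0<\bar x_i<1$, then $\partial_i\mu_\infty(\bar x)=0$. The display then forces $\sigma_\infty$ to vanish at $\bar x$ and to be $o(h)$ at distance $h$ along coordinate $i$. So $\partial_if(\bar x)$ has posterior mean and variance zero. Thus $\bar x$ is stationary, and either $D=0$ or $D\ge\Delta_0$.

For any finite set $A$, the display also gives $\Pr(\max_Af>\ell_\infty)\le|A|e^{-\beta/2}$. Consequently,
$$\Pr(D>0)\le|A|e^{-\beta/2}+\Pr\bigl(f^*-\max_Af\ge\Delta_0\bigr).$$
Let $\beta\to\infty$, and then let $A$ become dense. ∎

*Proof of Lemma B.1.* **Reduction.** The gradient is $\alpha$-Hölder for every $\alpha<1$. For fixed $L$, the grid argument for (E3) gives bounds $C\lambda^{-j}(L\lambda^\alpha)^{j+1}$, which vanish as $\lambda\to0$ when $\alpha$ is close to 1. Thus, almost surely, $\partial_if(x^*)\ne0$ whenever $x_i^*\in\{0,1\}$. Nearby stationary points must then lie on the face of $x^*$. It suffices to study a Matérn-2 field on $\mathbb R^p$ for $1\le p\le d$.

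Let $h=2^{-n}$. Let $A_n$ be the event that there are critical points $x,x'$ such that $|x|\le h$, $h/2<|x-x'|\le h$, and $x$ maximizes $f$ on $B(x,1/n)$. We will show
$$\Pr(A_n)\le h^pn^{-3/2+o(1)}.\tag{9}$$
A union bound over $Ch^{-p}$ translates and the Borel–Cantelli lemma then complete the proof.

**Hessians across scales.** For real $j$, let $H_j$ be minus the Hessian at $0$ of the part of $f$ with frequencies $|\omega|\le2^j$. By isotropy, $H_j=B(v_j)$ with $v_n\asymp n$. Here $B$ is a nondegenerate Brownian motion on the space of symmetric matrices, whose dimension we call $N$. Its generator is an average of second derivatives in the rank-one directions $\omega\omega^\top$. The determinant is affine in these directions, so $\det(X_0+B)$ is a martingale for every $X_0$. The gradient $G=\nabla f(0)$ is independent of $B$.

For integer $j\ge0$, put
$$U_j=\sup_{|y|\le2^{1-j}}2^j\,|\nabla f(y)-G+H_jy|.$$
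By the spectral representation, the process inside has variance at most $C\int_0^\infty\min\{r^6,r^2\}r^{-5}dr\le C$. Its increments have variance at most $C2^j|y-y'|$. Dudley's bound gives $\mathbb EU_j\le C$.

Let $V$ be the largest of
$$\max_{0\le j\le n}U_j,\qquad\sup_{j\le1+\log_2n}|H_j|,\qquad\sup_{0\le j\le n}|H_j-H_{\lfloor j\rfloor}|,\qquad|H_n|/\sqrt n.$$
Regression on $G$ and Gaussian concentration give
$$\Pr(V>C|G|+s\mid G)\le Cne^{-cs^2/\log n}.$$
On $A_n$ we have $|G|\le2h\sqrt n\,V$. With $u=\log^2n$, it follows that
$$\Pr(A_n,V>u)\le\Pr(V>n)+\Pr\bigl(|G|\le2hn^{3/2},\,V>u\bigr)=O(h^pn^{-2}).$$

On $A_n\cap\{V\le u\}$, three things hold.

1. The second differences at $x$ with step $2^{-j}\le1/n$ are nonpositive. Hence $H_j\succeq-3uI$ for all real $j\le n$, and $X=4uI+B$ stays positive definite until time $v_n$.
2. We have $|H_n(x-x')|\le2uh$, so $H_n$ has an eigenvalue of modulus at most $4u$. Hence $X(v_n)$ lies in
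$$\mathcal R=\{X\succ0:\ \lambda_{\min}(X)\le8u,\ |X|\le5u\sqrt n\},$$
which has volume at most $Cu^Nn^{(N-1)/2}$.
3. We have $|G-H_nx|\le uh$. Given $H_n$ as in item 2, this confines $G$ to a set of volume at most $Ch^pu^pn^{(p-1)/2}$.

**Survival in the cone.** Let $S(X_0)$ be the probability that $X_0+B$ stays positive definite for time $v_n/3$. For $X_0\in\mathcal R$, looking along the least eigenvector gives $S(X_0)\le Cu/\sqrt n$.

Starting from $4uI$, optional stopping shows that survival with final determinant at least $n^{p/2}$ has probability at most $(4u)^pn^{-p/2}$. A linear drift with total displacement $\sqrt n\,I$ maps every surviving path into this event. The drift has bounded Cameron–Martin norm, so Hölder's inequality gives $S(4uI)\le n^{-p/2+o(1)}$.

Split the time $v_n$ into thirds and use the symmetry of the killed transition density. This bounds the density from $4uI$ to $X_0$ by $Cn^{-N/2}S(4uI)S(X_0)$. Multiplying by the two volumes above gives (9), because
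$$-\tfrac N2-\tfrac p2-\tfrac12+\tfrac{N-1}2+\tfrac{p-1}2=-\tfrac32.\qquad∎$$

## Appendix C: Proof for Rough Kernels

### C.1 Averaging over Scales

Let $S=\{x^*\in(0,1)^d,\ D=0\}$. On $S$ we have $x_t\to x^*$. Put $e_j=2^{-\nu j}$, and let $N_t(P)$ count the queries in $P$ up to time $t$.

By Fubini's theorem, we can translate the dyadic grid so that $x^*$ almost surely avoids all cube boundaries. A *chain* is a nested sequence of open dyadic cubes $Q_j$ of side $2^{-j}$ that meet $\mathcal X$. For a chain, define:

- $Q'_j$, the reflection of $Q_{j+1}$ in the center of $Q_j$;
- $P_j$, the cube concentric with $Q'_j$ of half its side;
- $\psi_j$, a bump supported in $Q'_j$ and equal to 1 on $P_j$;
- $\chi_j$, a bump supported in $P_j$ and equal to 1 at its center.

The bumps are rescaled translates of two fixed smooth functions with values in $[0,1]$. The sets $P_j$ of a chain are disjoint. For a given $j$, different cubes $Q_{j+1}$ also give disjoint sets $P_j$.

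All quantities below are defined for a fixed chain and then evaluated at the chain containing $x^*$. For a sequence of events, let
$$\mathfrak m(A_j)=\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\Pr(S\cap A_j).$$
This is subadditive and unchanged by shifting $j$.

Suppose $X_j\ge0$ depends on the chain only up to level $j+J$, for a fixed $J$. Then
$$\mathbb E\exp\Bigl(\sum_{j\le n}X_j\Bigr)\le C^n\text{ for every fixed chain}\quad\Longrightarrow\quad\mathbb E\sum_{j\le n}X_j\le C'n\text{ at the chain of }x^*.\tag{10}$$
This follows from Jensen's inequality, since there are only $O(2^{dn})$ relevant chains. It implies $\mathfrak m(X_j>u)\le C'/u$.

For $g$ in the RKHS $\mathcal H$, let $W(g)\sim\mathcal N(0,\|g\|_{\mathcal H}^2)$ be the associated linear functional of $f$. Put $O_j=\sup_{Q_j}|f^*-f|/e_j$.

**Lemma C.1.** *We have $\mathfrak m(O_j>u)\le C/u$. For $g_j=e_j\psi_j$ or $g_j=e_j\chi_j$, we have $\|g_j\|_{\mathcal H}\le C$ and $\mathbb E\sum_{j\le n}|W(g_j)|\le Cn$.*

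*Proof.* Fix a chain. For $i\le j$, use $|\hat g_j|\le Ce_j2^{-dj}$ and the rapid decay of $\hat g_i$ beyond frequency $2^i$. This gives $|\langle g_i,g_j\rangle_{\mathcal H}|\le C2^{-(\nu+d)(j-i)}$. Every sum $\sum_{j\le n}\pm W(g_j)$ thus has variance at most $Cn$. Sum the exponential moments over the signs and apply (10).

For $x\in Q_j$ and $|h|_\infty\le2^{-j}$, put
$$G_j(x,h)=\bigl(2f(x)-f(x+h)-f(x-h)\bigr)/e_j.$$
With $r=2^{-j}|\omega|$, its spectral multiplier is at most $Ce_j^{-1}\min\{1,r^2\}$. For two parameters at distance $2^{-j}a$, the multipliers differ by at most $Ce_j^{-1}\min\{1,r^2,ar\}$.

Because $0<\nu<2$, integration gives $|\mathrm{Cov}(G_i,G_j)|\le C2^{-c|i-j|}$ and increment variances at most $Ca^c$. Dudley's bound gives $\mathbb E\sup|G_j|\le C$. So $\sum_{j\le n}\sup|G_j|$ is a Gaussian supremum with mean and maximal variance at most $Cn$, and Gaussian concentration verifies (10).

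Finally, on $S$ and for large $j$, we have $0\le f^*-f(x^*+h)\le e_jG_j(x^*,h)$. ∎

### C.2 Change of Measure

Fix a chain, a function $g\in\mathcal H$ and a stopping time $\tau\le\infty$. Let $B$ be an event determined by $f$ and $\mathcal F_\tau$, on which $N_\tau(\operatorname{supp}g)\le n$. Let $B+g$ be its image when $g$ is added to $f$, with the internal randomness and the data up to $\tau$ unchanged. The Cameron–Martin formula gives
$$\Pr(B+g)=\mathbb E\Bigl[\mathbf 1_B\exp\Bigl(-W(g)-\tfrac12\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{t\le\tau}\bigl(g(x_t)\epsilon_t-\tfrac12g(x_t)^2\bigr)\Bigr)\Bigr].\tag{11}$$
To justify infinite $\tau$, compare with the experiment in which only the first $n$ visits to the support are shifted. Its likelihood ratio is an $L^2$-bounded martingale.

**Lemma C.2.** *Fix $u\in\mathbb R$ and $A,a>0$, and let $g_j=ue_j\psi_j$ or $g_j=ue_j\chi_j$. For each cube $Q_{j+1}$, let $B_j$ be an event as above on which $x^*\in Q_{j+1}$, with $n=Ae_j^{-2}$. If $\mathfrak m(B_j)\ge a$, then*
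$$\limsup_{n'\to\infty}\frac1{n'}\sum_{j\le n'}\sum_{Q_{j+1}}\Pr(B_j+g_j)\ge c(a,u,A)>0.$$
*The constant does not depend on the stopping times.*

*Proof.* Given $f$, the chain of $x^*$ is fixed. By Doob's inequality, the largest absolute partial sum of $g_j(x_t)\epsilon_t$ over the first $Ae_j^{-2}$ visits has second moment at most $4\sigma^2Au^2$. Combine this with Lemma C.1. For some $y=y(a,u,A)$, the exponent in (11) is at least $-y$ on $B_j$, except on events with $\mathfrak m\le a/2$. Take $c=ae^{-y}/2$. ∎

**Lemma C.3.** *(i) For every $A$, $\mathfrak m\bigl(N_\infty(P_j)\le Ae_j^{-2}\bigr)=0$. (ii) For $0<b\le1$, $\mathfrak m\bigl(\sup_{P_j}f>f^*-be_j\bigr)\le Cb$.*

*Proof.* (i) Otherwise, for some $u$, the events
$$B_j=S\cap\{Q_j\subset\mathcal X,\ O_j\le u-1,\ N_\infty(P_j)\le Ae_j^{-2}\}$$
have positive $\mathfrak m$. Add $ue_j\chi_j$, with $\tau=\infty$. The number $\ell_\infty$ is a function of the data and does not change. The new maximum is attained in $P_j$ and exceeds $\ell_\infty$ by between $e_j$ and $ue_j$.

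The images for different $Q_{j+1}$ are thus disjoint subsets of $\{0<D\le ue_j\}$. The probability of this event tends to zero, contradicting Lemma C.2.

(ii) Apply (11) with $\tau=0$, $g=-be_j\psi_j$ and $B=\{x^*\in Q_{j+1}\}$, for each cube with $Q_j\subset\mathcal X$. This change preserves $x^*$ and $f^*$, and it makes $\sup_{P_j}f\le f^*-be_j$. Summing over the cubes and using $e^y\ge1-|y|$ gives
$$\Pr\Bigl(Q_j\subset\mathcal X,\ \sup_{P_j}f>f^*-be_j\Bigr)\le b\,\mathbb E|W(e_j\psi_j)|+Cb^2.$$
Now apply Lemma C.1. ∎

### C.3 Low Cubes Are Abandoned

**Lemma C.4.** *Fix $A,b>0$. Let $F_j$ be the event that, for some $t_0$,*
$$N_{t_0}(P_j)\le Ae_j^{-2}\qquad\text{and}\qquad\inf_{t\ge t_0}\ell_t\ge\sup_{P_j}f+be_j.$$
*Then $\mathfrak m(F_j)=0$.*

*Proof.* Take $M\ge\max\{A,1\}$ and $n_j=\lceil Me_j^{-2}\rceil$. Let $\mathcal T_j$ consist of the visits to $P_j$ numbered $n_j+1,\dots,2n_j$. By Lemma C.3(i), all of these occur, except on events with $\mathfrak m=0$.

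On $F_j$, condition (4) gives $be_j\le\mu_{t-1}(x_t)-f(x_t)+zw_t$ for $t\in\mathcal T_j$. Summing and using (8), we obtain
$$b\sqrt M\le X_j+z\sqrt{V_j},\qquad X_j=n_j^{-1/2}\Bigl|\sum_{t\in\mathcal T_j}(\epsilon_t-\iota_t)\Bigr|,\qquad V_j=\sum_{t\in\mathcal T_j}w_t^2.\tag{12}$$

For a fixed chain, the sets $\mathcal T_j$ are disjoint and predictable. For each choice of signs, the weights $\pm n_j^{-1/2}$ on $\mathcal T_1,\dots,\mathcal T_n$ have squares summing to at most $n$. The corresponding sums of $\epsilon_t$ and of $\iota_t$ are each sub-Gaussian with variance proxy $Cn$. The Cauchy–Schwarz inequality and a sum over signs verify (10) for $X_j$, with a constant independent of $M$.

Next we show that, deterministically and for every $\theta\in(0,1)$,
$$\sum_{j\le n}V_j\le n(C_\theta+C\theta^2M).\tag{13}$$
Regard the chain and the query points as fixed. On the closure of each $Q_j$, take a regular grid of $C_\theta$ points with mesh at most $\theta^{1/\nu}2^{-j}$. Introduce auxiliary observations of $f$ there, with noise standard deviation $\theta e_j$.

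Multilinear interpolation at mesh $h$ reproduces affine functions, so its error has spectral multiplier at most $C\min\{1,h^2|\omega|^2\}$. The auxiliary observations of level $j$ therefore predict $f$ on $Q_j$ with variance at most $C\theta^2e_j^2$.

By the chain rule from coarse to fine levels, all auxiliary observations together carry information at most $C_\theta n$ about $f$. Given them, observations at the points of $\mathcal T_j$ carry information at most $Cn_j\theta^2e_j^2\le C\theta^2M$. Inequality (1) now gives (13).

By (12) and Markov's inequality,
$$\mathfrak m(F_j)\le C_{b,z}\bigl(M^{-1/2}+C_\theta/M+\theta^2\bigr).$$
Let $M\to\infty$, and then $\theta\to0$. ∎

### C.4 The Posterior Maximum Stays High

For large $A$, let $n_j=\lceil Ae_j^{-2}\rceil$, and let $\tau_j^A$ be the time of the $n_j$-th visit to $Q_j$. These times increase with $j$ and are finite on $S$.

Call the visits to $Q_j$ numbered $n_{j-1}+1,\dots,n_j$ the $j$-th *block*. It lies in $(\tau_{j-1}^A,\tau_j^A]$, and its size is $n_j-n_{j-1}\ge cAe_j^{-2}$. Let $\bar f_j$ be the average of $f(x_t)$ over this block.

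**Lemma C.5.** *For every $J\ge1$,*
$$\mathfrak m\Bigl(\inf_{t\ge\tau_j^A}\ell_t<\min\Bigl\{\bar f_j,\inf_{Q_{j+J}}f\Bigr\}-e_j\Bigr)\le C_J/\sqrt A.$$

*Proof.* Drop the superscript $A$. Let $M_j$ be the sum of $\epsilon_t$ over those visits of block $j$ that occur, divided by $(n_j-n_{j-1})^{1/2}$. Put
$$X_j=|M_j|+\sup_{\tau_{j-1}\le t\le\tau_{j+J}}|\mathbb E_tM_j|.$$

Fix a chain. Given $f$ and $\mathcal F_{\tau_{j-1}}$, the variable $M_j$ is $\sigma^2$-sub-Gaussian, and it is determined by $f$ and $\mathcal F_{\tau_j}$. The supremum is $\mathcal F_{\tau_{j+J}}$-measurable. By Doob's inequality, its exponential moment of order $u$ given $\mathcal F_{\tau_{j-1}}$ is at most $8e^{u^2\sigma^2/2}$.

Separate the two terms and the residues of $j$ modulo $J+1$ by Hölder's inequality, and condition successively. This verifies (10) with a constant depending on $J$ but not on $A$.

For $t\ge\tau_j$, the observations of block $j$ are known. The average of $\mu_t$ over its points is therefore
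$$\bar f_j+(n_j-n_{j-1})^{-1/2}(M_j-\mathbb E_tM_j),$$
and $\ell_t$ is at least this average. Use block $j$ on $[\tau_j,\tau_{j+J}]$, and block $i$ on $[\tau_i,\tau_{i+1}]$ for $i\ge j+J$. On $S$ this gives
$$\inf_{t\ge\tau_j}\ell_t\ge\min\Bigl\{\bar f_j,\inf_{Q_{j+J}}f\Bigr\}-CA^{-1/2}e_j\sum_{l\ge0}e_lX_{j+l}.$$
Since $\mathbb E\sum_{j\le n}\sum_{l\ge0}e_lX_{j+l}\le C_Jn$, Markov's inequality completes the proof. ∎

### C.5 Proof of Theorem 4.4

Suppose that $\Pr(S)=2a>0$.

**Step 1: the neighborhood of $x^*$ is sampled late.** By Lemmas C.1, C.3(ii) and C.5, we can fix $u$, $b$ and $A_0$ with the following property. For every fixed $J\ge1$ and $i=j+J$, the conditions
$$O_j\le u,\qquad O_i\le u,\qquad\sup_{P_j}f\le f^*-2be_j,\qquad\inf_{t\ge\tau_i^{A_0}}\ell_t\ge\inf_{Q_i}f-e_i$$
all hold, except on events with $\mathfrak m\le a$. Now fix $J$ with $(u+1)e_J\le b$.

Under these conditions, $\ell_t\ge\sup_{P_j}f+be_j$ for all $t\ge\tau_i^{A_0}$. For any $A$, Lemma C.4 then shows that $P_j$ has more than $Ae_j^{-2}$ visits by time $\tau_i^{A_0}$, except on events with $\mathfrak m=0$. Hence $\tau_j^A\le\tau_i^{A_0}$.

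**Step 2: replace $S$ by an event that uses finitely many observations.** Choose $\delta_j\to0$ with $\Pr(|\ell_j-\ell_\infty|>\delta_j)\to0$, and set
$$S_j=\{x^*\in(0,1)^d,\ Q_j\subset\mathcal X,\ |f^*-\ell_j|\le\delta_j\}.$$
Then $\Pr(S\,\triangle\,S_j)\to0$. By Step 1, the events
$$B_j=S_j\cap\{O_j\le u,\ \tau_j^A<\infty,\ N_{\tau_j^A}(Q_i)\le2A_0e_i^{-2}\}$$
satisfy $\mathfrak m(B_j)\ge a$ for every large $A$. For large $j$ we have $\tau_j^A\ge j$, so $B_j$ is determined by $f$ and $\mathcal F_{\tau_j^A}$.

**Step 3: lower a cube that has few samples.** Subtract $(u+3)e_j\psi_i$ from $f$, keeping the data up to time $\tau_j^A$. This preserves $x^*$, $f^*$ and membership in $S_j$. In particular, the images of $B_j$ for different cubes $Q_{i+1}$ are disjoint.

Let $B'_j$ be their union. Apply Lemma C.2 at level $i$, with amplitude $-(u+3)/e_J$ and count constant $2A_0$. Since $B'_j\subset S_j$, we get $\mathfrak m(B'_j)\ge c_1$ for some $c_1>0$ that **does not depend on $A$**.

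On $B'_j$ we have
$$\sup_{P_i}f\le f^*-(u+3)e_j,\qquad\inf_{Q_{i+1}}f\ge f^*-ue_j.$$
At most a fraction $CA_0e_J^{-2}/A$ of block $j$ lies in $Q_i$. For large $A$, this gives $\bar f_j\ge f^*-(u+1)e_j$.

Take $A$ so large that also $C_{J+1}/\sqrt A\le c_1/2$. By Lemma C.5, there are events with $\mathfrak m\ge c_1/2$ on which
$$\inf_{t\ge\tau_j^A}\ell_t\ge f^*-(u+2)e_j\ge\sup_{P_i}f+e_i\qquad\text{and}\qquad N_{\tau_j^A}(P_i)\le2A_0e_i^{-2}.$$
This contradicts Lemma C.4. Therefore $\Pr(S)=0$. ∎
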